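# A Short Proof of the Price of Anarchy Bound for Exponential Bottleneck Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an exponential bottleneck game, each player routes one packet and pays $2^{C_e}$ for every edge $e$ on its path, where $C_e$ is the number of paths through $e$. The social cost is the maximum congestion. Kannan and Busch bounded the pure price of anarchy by $O(\log L\cdot\log|E|)$, where $E$ is the edge set and $L\ge2$ is the length of the longest allowed path. We prove the stronger bound $2+(\log_2|E|)/C^*$, where $C^*$ is the optimal congestion, using one sum over the players and the inequality $w\le1+w\ln w$. The same proof gives their finer bound in terms of the longest optimal path length $L^*$, with corrected constants. An example shows that a correction is necessary. It also shows that our leading constant is optimal as the price of anarchy grows, for each power of two $L^*\ge2$.

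## I. Introduction

When packets choose their own routes through a network, some edge may end up carrying much more traffic than a central planner would assign to it. *Bottleneck games* measure this effect by taking as social cost the maximum edge congestion $C$. The *price of anarchy* ($PoA$) is the largest ratio of $C$ in a pure Nash equilibrium to the optimal congestion $C^*$.

If each player cares only about the worst edge on its path, this ratio can be proportional to the size of the network [5], [6]. Kannan and Busch [1] proposed charging a player the sum of $2^{C_e}$ over its path instead. Their main result for these games is
$$PoA=O(\log L\cdot\log|E|).$$
They derive it from a finer statement [1, Theorems IV.9 and IV.11]. Let $\kappa=PoA$, and let $L^*$ be the longest path length in an optimal routing. That statement has two cases: $\kappa=O(\log L^*/C^*)$, or
$$\kappa\log(\kappa L^*)\le\frac{\log L^*\cdot\log|E|}{C^*}.\tag{1}$$
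The first case has to be read as $C=O(C^*+\log L^*)$, as in their proof, since $\kappa\ge1$. Their argument sorts players into cost stages and types, replaces players of one type by another, and finds a smallest "expansion chain" of players that sustains the equilibrium.

### A. Contributions

We prove that every pure Nash equilibrium of these games satisfies, for every real $t\ge1$,
$$C\le 2^t(L^*)^{t-1}C^*+\frac{\log|E|}{t}.\tag{2}$$
The proof has no cases, no induction and no auxiliary game. Both bounds of [1] come from choosing $t$.

- The choice $t=1$ gives $PoA\le2+(\log|E|)/C^*$. This proves the main result of [1] and removes its factor $\log L$.
- A larger $t$ shows that either $\kappa<4$, or (1) holds with $4\log(2L^*)$ in place of $\log L^*$. The factor $4$ improves to $1+o(1)$ as $\kappa\to\infty$.

For $L^*\ge2$, the second item is (1) up to an absolute constant. We do not prove (1) with its printed constant, because that version is false. We give counterexamples for every $C^*$ and every power of two $L^*\ge2$, and they match our bound asymptotically.

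### B. Related Work

Pure equilibria of congestion games exist by Rosenthal's potential argument [7]. The price of anarchy originates with Koutsoupias and Papadimitriou [8]. Adding up the players' equilibrium conditions is a standard way to bound it for additive social costs [9], [10]. Bottleneck routing games were analyzed by Banner and Orda [5] and by Busch and Magdon-Ismail [6].

Kannan and Busch revised their expansion argument in [2]. In [3] they obtained a logarithmic price of anarchy for exponential costs, so the order $O(\log|E|)$ is not new here. As described in [4], that proof first transforms the game and then applies expansion.

The closest argument comes from routing algorithms. Aspnes et al. [11] used exponential edge lengths for online routing. Awerbuch et al. [12] showed that keeping all paths approximately shortest under such lengths gives congestion within a logarithmic factor of optimal. The simplest version we know is the toll argument in Rao's lectures [13], which we summarize from memory. It bounds the average congestion under tolls $2^{C_e}$ in terms of $C^*$. It then splits the edges at the threshold $C-2\log|E|$ and estimates the heavy and light edges separately. This adapts to the present games and gives $C=O(C^*+\log|E|)$.

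At $t=1$, our summation is the first step of that argument. We then replace the threshold and both estimates by one pointwise inequality, the familiar one behind Gibbs' inequality for entropy.

The larger simplification concerns the finer bound. For constant $L^*$ it gives $PoA=O(\log|E|/\log\log|E|)$, which the toll bound does not imply. The only earlier argument we know for it uses the expansion chains of [1], [2]. Here it takes one extra step: raising each equilibrium condition to the power $t$.

### Outline of Paper

Section II sets up the notation, and Section III recalls why equilibria exist. Section IV proves (2), derives the two bounds, and gives the example. Section V concludes.

## II. Definitions

### A. Path Routings

Let $G=(V,E)$ be a finite graph, directed or undirected, with packets $\pi_1,\dots,\pi_N$, where $N\ge1$. A *routing* $\mathbf p=[p_1,\dots,p_N]$ gives each packet a path from its source to its destination. Paths have at least one edge and repeat none, and we identify a path with its edge set.

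The *congestion* $C_e(\mathbf p)$ counts the indices $i$ with $e\in p_i$, and $C(\mathbf p)=\max_eC_e(\mathbf p)$. For $A\subseteq E$, put
$$\widetilde C_A(\mathbf p)=\sum_{e\in A}2^{C_e(\mathbf p)}.$$
We write $\log$ for the base-2 logarithm and $\ln$ for the natural logarithm.

### B. Routing Games

Each packet $\pi_i$ is a player. It picks its path from an arbitrary nonempty *strategy set* $\mathcal P_i$ and incurs a cost $pc_i(\mathbf p)$. The largest length of a path in any strategy set is $L$.

A *greedy move* is a change of path by one player that strictly lowers its cost. A routing with no greedy move is a *Nash-routing*. A routing $\mathbf p^*=[p_1^*,\dots,p_N^*]$ with $p_i^*\in\mathcal P_i$ is *optimal* if it minimizes $C$. Fix any optimal routing, and put
$$C^*=C(\mathbf p^*),\qquad L^*=\max_i|p_i^*|.$$
Both numbers are at least 1. The price of anarchy is the maximum of $C(\mathbf p)/C^*$ over all Nash-routings $\mathbf p$.

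## III. Exponential Bottleneck Games and their Stability

An *exponential bottleneck game* is a routing game with player costs $pc_i(\mathbf p)=\widetilde C_{p_i}(\mathbf p)$ and social cost $C(\mathbf p)$. For completeness we check that the price of anarchy is well defined, using the potential from [1].

**Theorem III.1** ([7], [1])**.** *Nash-routings exist in all exponential bottleneck games.*

*Proof.* Let $\mathbf p_{-i}$ be $\mathbf p$ with the path $p_i$ deleted. The deletion halves $2^{C_e}$ on $p_i$ and changes nothing else, so
$$\widetilde C_E(\mathbf p)=\widetilde C_E(\mathbf p_{-i})+\tfrac12\,pc_i(\mathbf p).$$
Hence every greedy move lowers $\widetilde C_E$. There are finitely many routings, and one that minimizes $\widetilde C_E$ is a Nash-routing. ∎

## IV. Price of Anarchy

We use two elementary facts. First, for $x_1,\dots,x_n>0$ and $t\ge1$,
$$\sum_jx_j^t\le\Big(\sum_jx_j\Big)^t\le n^{t-1}\sum_jx_j^t.\tag{3}$$
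The left inequality is the sum of the inequalities $x_j^t\le x_j(\sum_kx_k)^{t-1}$, and the right one is convexity of $x^t$. For $t=1$, which suffices for the main result of [1], both are identities. Second,
$$w\le1+w\ln w\qquad(w>0),\tag{4}$$
which is $\ln x\le x-1$ at $x=1/w$.

**Theorem IV.1.** *In an exponential bottleneck game, the congestion $C$ of any Nash-routing satisfies*
$$C\le2^t(L^*)^{t-1}C^*+\frac{\log|E|}{t}\qquad\text{for every real }t\ge1.$$

*Proof.* All quantities $C_e$ and $\widetilde C_A$ refer to the Nash-routing $\mathbf p$. Put
$$a=2^t(L^*)^{t-1},\qquad w_e=2^{t(C_e-aC^*)}.$$

A switch by $\pi_i$ to $p_i^*$ raises each congestion by at most one and is not a greedy move. Hence $\widetilde C_{p_i}\le2\widetilde C_{p_i^*}$. By (3) and $|p_i^*|\le L^*$,
$$\sum_{e\in p_i}2^{tC_e}\le\big(\widetilde C_{p_i}\big)^t\le\big(2\widetilde C_{p_i^*}\big)^t\le a\sum_{e\in p_i^*}2^{tC_e}.$$

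Multiply by $2^{-taC^*}$ and sum over the players. An edge $e$ occurs $C_e$ times on the left and at most $C^*$ times on the right, so
$$\sum_{e\in E}C_e\,w_e\le aC^*\sum_{e\in E}w_e.$$

Since $\ln w_e=(t\ln2)(C_e-aC^*)$, this says that $\sum_ew_e\ln w_e\le0$. By (4),
$$2^{t(C-aC^*)}\le\sum_{e\in E}w_e\le|E|+\sum_{e\in E}w_e\ln w_e\le|E|.$$
Taking logarithms finishes the proof. ∎

The main result of [1] is now immediate.

**Theorem IV.2.** *Every exponential bottleneck game satisfies*
$$PoA\le2+\frac{\log|E|}{C^*}.$$
*In particular, $PoA\le3\log L\cdot\log|E|$ when $L\ge2$.*

*Proof.* Take $t=1$ in Theorem IV.1 and divide by $C^*$. If $L\ge2$, then $|E|\ge2$, so $2+\log|E|\le3\log|E|\le3\log L\cdot\log|E|$. ∎

When $L=1$ the product $\log L\cdot\log|E|$ vanishes, so the logarithms in the bound of [1] must be read as at least 1. The first inequality of Theorem IV.2 covers this case too.

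For the finer bound, we choose $t$ so that the first term of (2) is a fraction of $C$.

**Theorem IV.3.** *Let $\kappa$ be the price of anarchy of an exponential bottleneck game. Either $\kappa<4$, or*
$$\kappa\log(\kappa L^*)\le4\cdot\frac{\log(2L^*)\cdot\log|E|}{C^*}.$$
*As $\kappa\to\infty$, the factor $4$ may be replaced by $1+o(1)$, uniformly in $L^*$, $C^*$ and $|E|$.*

*Proof.* Suppose $\kappa\ge4$, and take a Nash-routing with $C=\kappa C^*$. For $2\le s\le\kappa/2$, set
$$t=\frac{\log(\kappa L^*/s)}{\log(2L^*)}\ge1.$$
Then $2^t(L^*)^{t-1}C^*=C/s$, so Theorem IV.1 gives $(1-1/s)\,Ct\le\log|E|$. Since $L^*\ge1$, we also have $\log(\kappa L^*/s)\ge(1-\log s/\log\kappa)\log(\kappa L^*)$. Therefore
$$\Big(1-\frac1s\Big)\Big(1-\frac{\log s}{\log\kappa}\Big)\,\kappa\log(\kappa L^*)\le\frac{\log(2L^*)\cdot\log|E|}{C^*}.$$
For $s=2$, each of the first two factors is at least $1/2$. For $s=\log\kappa$, which lies in $[2,\kappa/2]$, both tend to 1 as $\kappa\to\infty$. ∎

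The case $\kappa<4$ falls within the first case of [1], namely $C=O(C^*+\log L^*)$. For $L^*\ge2$ we have $\log(2L^*)\le2\log L^*$, so the other case is (1) up to an absolute constant.

This completes the upper bounds. It remains to explain why the constant in (1) had to change. The following game is modeled on the minimum expansion chain of [1].

**Theorem IV.4.** *Fix integers $l,M\ge1$. There are exponential bottleneck games with $L=L^*=2^l$, $C^*=M$ and arbitrarily large price of anarchy $\kappa$, such that*
$$\kappa\log(\kappa L^*)>\frac{\log(2L^*)\cdot\log|E|}{C^*}.$$

*Proof.* Take an integer $r\ge3$ and put
$$h=l+1,\qquad k=rh,\qquad d=rM,\qquad c_j=(d-j)h\quad(0\le j\le d).$$

Start with a single edge, at level 0. For $j=0,\dots,d-1$ and each level-$j$ edge $e=(u,v)$, create $c_j$ players from $u$ to $v$. Divide them into $\lceil c_j/M\rceil$ groups of size at most $M$. Give each group its own *detour*, a path of $2^l$ new edges from $u$ to $v$ through new nodes. These edges have level $j+1$. Each of these players has two strategies: the edge $e$ and the detour of its group. Finally, add one extra edge with $M$ players whose only strategy is that edge.

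The extra edge forces congestion at least $M$, and sending all other players along their detours achieves $M$. Thus $C^*=M$. Since $c_0=kM>M$, every optimal routing uses a detour, so $L^*=L=2^l$.

Now let every player use its one-edge path. Level-$j$ edges then have congestion $c_j$. A player on such an edge pays $2^{c_j}$, and on its detour it would pay
$$2^l\cdot2^{c_{j+1}+1}=2^{c_j}.$$
This is therefore a Nash-routing, and $\kappa\ge c_0/M=k$, which is unbounded in $r$.

Let $n_j$ be the number of level-$j$ edges, so $n_0=1$. Each ratio $n_{j+1}/n_j=2^l\lceil c_j/M\rceil$ lies between $2$ and $2^lk$. The last ratio is at most $2^lh\le2^lk/3$, because $c_{d-1}=h$. Hence
$$|E|=1+\sum_{j=0}^dn_j\le2n_d<(2^lk)^d.$$
Using $h=\log(2L^*)$ and $hd=kM$, we conclude that
$$\frac{\log(2L^*)\cdot\log|E|}{M}<k\log(kL^*)\le\kappa\log(\kappa L^*).\qquad∎$$

These games violate (1). They also escape the first case of [1], since $\kappa$ is unbounded while $L^*$ and $C^*$ stay fixed. By Theorem IV.3, the ratio of the two sides in Theorem IV.4 tends to 1. So the coefficient $\log(2L^*)$ is asymptotically exact on this family.

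## V. Conclusions

The main bound of Kannan and Busch, and their finer bound with corrected constants, both follow from one sum of equilibrium conditions. The proof of Theorem IV.1 treats paths only as sets of edges. It therefore applies unchanged to unweighted congestion games with resource costs $2^{C_e}$ and the bottleneck social cost.

The games in Theorem IV.4 allow each player at most two paths. We have not determined whether the same leading constant is attained when players may use every path from source to destination.
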